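# Sharp Constants for Prediction-Augmented Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kher, Oikonomou and Zampetakis showed that prediction-powered mean estimation attains mean squared error $O(N^{-1}+n^{-4})$ from $n$ deterministic labels and $N$ unlabeled points, given one uniform feature and a twice differentiable residual. We determine the exact asymptotic contribution of the labels for any number $d$ of uniform features. For $d\ge2$ and a residual whose second-order mixed derivative has $L^2$ norm at most $L$, it is
$$(1+o(1))\,\frac{80\,L^2}{81\,\pi^{4d}\,((d-1)!)^4}\cdot\frac{(\log n)^{4(d-1)}}{n^5}.$$
A similar formula holds for every integer smoothness. An unbiased estimator attains this value and no estimator does better. Its Wald interval needs no derivative bound, has uniform asymptotic coverage, and has the smallest possible worst-case root-mean-square length. For $d=1$ we prove that the sharp constant exists and is attained. The lower bound answers a question of Krieg, Novak and Sonnleitner on Monte Carlo integration from i.i.d. points.

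## 1 Introduction

Prediction-powered inference (PPI) [1] estimates a population mean from a small labeled sample, a large unlabeled sample and a pre-trained predictor. The unlabeled points supply the mean prediction, and the labels supply the mean residual. Labels are expensive, so the dependence of the error on their number $n$ matters most.

Kher, Oikonomou and Zampetakis [7] showed that deterministic labels allow a variance far below $n^{-1}$. Their Theorem 2 treats one uniform feature and a $C^2$ residual. It gives the Prediction-Augmented Quadrature (PAQ) estimator mean squared error $O(N^{-1}+n^{-4})$ and an interval of length $O_p(N^{-1/2}+n^{-2})$.

Known integration methods already improve $n^{-4}$ to $n^{-5}$ [9]. For periodic functions of $d$ variables with mixed derivatives, they give $n^{-5}(\log n)^{4(d-1)}$ up to a constant factor [8]. The logarithm disappears if one can choose which points to label [15]. Whether i.i.d. points force it was left open in [9, Remark 4]. So for $d\ge 2$ even the optimal order was unsettled.

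> ***Question:*** *What is the smallest achievable error, including its leading constant, and can a confidence interval attain it?*

### 1.1 Our Contributions

**An efficient estimator.** For $d\ge2$ we introduce *Prediction-Augmented Pinsker Quadrature* (PAPQ). Theorem 1 bounds its error with an explicit constant and proves uniform coverage of its Wald interval. The residual need not be periodic.

**A matching lower bound.** Theorem 2 shows that neither the error constant nor the interval constant can be lowered. It applies to periodic functions, so the logarithmic loss asked about in [9] is unavoidable for the Monte Carlo error.

**One feature.** In the setting of [7], Theorem 3 shows that the optimal constant in front of $n^{-5}$ exists and is attained. We do not obtain it in closed form.

Our estimators use the uniform feature law. We do not treat the unknown densities covered in the appendix of [7]. PAPQ is an asymptotic benchmark: direct evaluation takes $n^{o(\log\log n)}$ operations, and our remainder bounds vanish slowly.

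## 2 Preliminaries

*Mixed Smoothness.* Fix integers $s,d\ge1$. For a function $r$ on $[0,1]^d$, write
$$\partial r=D^{(s,\dots,s)}r,\qquad \|r\|_{s,p}=\max_{\beta\in\{0,\dots,s\}^d}\|D^\beta r\|_p,$$
where derivatives are weak. Let
$$\mathcal F(L,M)=\{r:\|\partial r\|_2\le L,\ \|r\|_{s,4}\le M\}.$$

*Fourier Notation.* For $k\in\mathbb Z^d$, let $e_k(x)=e^{2\pi i k\cdot x}$ and $g[k]=\int g\,e_{-k}$. Let $S_A$ be the orthogonal projection onto the frequencies in $A$. Put $\langle k\rangle=\prod_i\max(1,|k_i|)$ and $\Lambda(x)=\{k:\langle k\rangle\le x\}$. The classical divisor estimate gives
$$|\Lambda(x)|\sim 2^dx(\log x)^{d-1}/(d-1)!.\tag{1}$$

*Conventions.* Constants in $\lesssim$ depend on $s,d$ and any fixed moment order. We write $(n)_j=n(n-1)\cdots(n-j+1)$ and $\Psi(t)=\Pr(|\mathcal N(0,1)|\le t)$, so that $\Psi(z_{1-\alpha/2})=1-\alpha$.

### 2.1 Model

We observe labeled pairs $(X_i,Y_i)_{i\le n}$ and unlabeled features $(\widetilde X_j)_{j\le N}$. The target is $\mu=\mathbb E Y$.

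**Assumption 1.**

(i) All features are independent and uniform on $[0,1]^d$, and the fixed predictor $f$ is square integrable.

(ii) $Y=f(X)+r(X)$ for a continuous function $r$ with $\|r\|_{s,4}<\infty$.

For $d=1$ and $s=2$, this follows from the hypothesis of [7, Theorem 2]. The fourth-power norm only prevents the energy of $r$ from concentrating at the boundary. It does not enter the leading constants.

### 2.2 PPI & PAQ

PPI adds the sample mean of the residuals $r(X_i)$ to $\bar f=N^{-1}\sum_j f(\widetilde X_j)$. PAQ instead averages an interpolant of the residuals. We keep $\bar f$ and change the estimate of $\int r$. Below, $\widehat\sigma_f^2$ is the sample variance of the $f(\widetilde X_j)$.

## 3 Our Estimators

### 3.1 The PAPQ Estimator: *Several Features*

Let $d\ge2$ and define
$$v_n=(2s+1)\left(\frac{s}{(s+1)\,\pi^d\,(d-1)!}\right)^{2s}\frac{(\log n)^{2s(d-1)}}{n^{2s+1}}.$$
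PAPQ reserves $o(n)$ labels for a pilot fit. Since $v_{n-o(n)}\sim v_n$, we may let $n$ count only the remaining labels.

> **PAPQ Estimator: Construction and Inference**
>
> **1. Filter.** Let $\ell_k=(1-(\langle k\rangle/R)^s)_+$, with $R$ chosen so that $\sum_k\ell_k=n$. Put
> $$\gamma=n^{-1}\sum_k\ell_k^2,\qquad u=\log\log n,\qquad m=\lceil u^{0.9}\rceil.$$
>
> **2. Pilot.** From $O(n/u)$ reserved labels, compute the function $\widehat r$ of Lemma 6. It captures the low frequencies and boundary behavior of $r$.
>
> **3. Correction.** A *path of length $j$* is a sequence $k_0=0,k_1,\dots,k_j$ in $\mathbb Z^d$ with $k_t\ne k_{t-1}$. Let $\operatorname{Ave}_j$ average over ordered $j$-tuples of distinct labeled indices. Define
> $$Q(g)=\sum_{j=0}^{m-1}(-1)^j\sum_{\text{paths of length }j}\ell_{k_1}\cdots\ell_{k_j}\operatorname{Ave}_{j+1}\Big[(g\,e_{-k_j})(X_{i_{j+1}})\prod_{t=1}^je_{k_t-k_{t-1}}(X_{i_t})\Big].$$
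> The estimator is $\widehat\mu=\bar f+\int\widehat r+Q(r-\widehat r)$.
>
> **4. Confidence Interval.** With $K=\sum_k(2\ell_k-\ell_k^2)e_k$, let
> $$\widehat V(g,h)=\frac{\operatorname{Ave}_1[(gh)(X_i)]-\operatorname{Ave}_2[K(X_i-X_j)g(X_i)h(X_j)]}{1-\gamma},$$
> $$\widehat\sigma^2=\frac{\widehat\sigma_f^2}{N}+\frac{\widehat V(r-\widehat r,r-\widehat r)_+}{n}+\frac{v_n}{\sqrt u}.$$
> Report $C=[\widehat\mu-z_{1-\alpha/2}\widehat\sigma,\ \widehat\mu+z_{1-\alpha/2}\widehat\sigma]$.

The $j=0$ term of $Q$ is the sample mean. Each later term removes a fraction $\ell_k$ of the preceding error at frequency $k$ and introduces a new error of its own. The variances of these errors form a geometric series with ratio $\gamma\to2s/(2s+1)$. This produces the factor $2s+1$ in $v_n$.

**Theorem 1 (Error and coverage of PAPQ).** *Let $d\ge2$. Under Assumption 1, $\widehat\mu$ is unbiased and*
$$\mathbb E(\widehat\mu-\mu)^2\le\frac{\operatorname{Var}f(X)}{N}+v_n\big(\|\partial r\|_2^2+\varepsilon_n\|r\|_{s,4}^2\big),\tag{2}$$
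*where $\varepsilon_n\to0$ depends only on $s,d$. For fixed $L,M>0$ and $\alpha\in(0,1)$, as $n,N\to\infty$,*
$$\liminf\ \inf_{r\in\mathcal F(L,M)}\Pr(\mu\in C)\ge1-\alpha,$$
$$\sup_{r\in\mathcal F(L,M)}\mathbb E|C|^2\le4z_{1-\alpha/2}^2\Big(\frac{\operatorname{Var}f(X)}N+(1+o(1))L^2v_n\Big).$$

The $N^{-1}$ term vanishes if $\int f$ is computed exactly. The other term cannot be reduced.

**Theorem 2 (Lower bound).** *Let $d\ge2$, $M\ge2L>0$ and $\mathcal F=\mathcal F(L,M)$. For arbitrary $N$ and each fixed $t>0$, every sequence of estimators $\widetilde\mu$ satisfies*
$$\sup_{\mathcal F}\Pr\big(|\widetilde\mu-\mu|>tL\sqrt{v_n}\big)\ge1-\Psi(t)-o(1),\qquad \sup_{\mathcal F}\mathbb E(\widetilde\mu-\mu)^2\ge(1-o(1))L^2v_n.$$
*Every sequence of intervals $\widetilde C$ with uniform asymptotic coverage at least $1-\alpha$ on $\mathcal F$ satisfies*
$$\sup_{\mathcal F}\mathbb E|\widetilde C|^2\ge(1-o(1))\,4z_{1-\alpha/2}^2L^2v_n.$$
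*These bounds still hold if $\mathcal F$ is restricted to periodic functions.*

**Corollary (Asymptotic efficiency).** *If $M\ge2L$ and $Nv_n\to\infty$, then PAPQ is asymptotically minimax on $\mathcal F(L,M)$, with the exact constant, for both squared error and squared interval length. It uses neither $L$ nor $M$.*

### 3.2 Linear Quadrature: *One Feature*

**Theorem 3 (Sharp constant for one feature).** *Let $d=1$. There is $c_s\in(0,\infty)$ such that the following hold under Assumption 1, with $v_n=c_sn^{-2s-1}$.*

*(a) An estimator that is linear in the observed residuals satisfies (2).*

*(b) For each $L>0$ and arbitrary $N$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\widetilde\mu}\sup_{\mathcal F(L,M)}\frac{\mathbb E(\widetilde\mu-\mu)^2}{L^2v_n}\ge1.$$

*(c) There is an interval of length $O_p(N^{-1/2}+n^{-s-1/2})$ that uses no derivative bound and has asymptotic coverage at least $1-\alpha$ for each fixed $r$.*

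The order in (a) is known [9], and (c) is an easy consequence of known methods. The new statement is the existence and attainment of the constant.

## A Related Work

**Integration from Random Points.** Under isotropic smoothness, control variates attain the optimal squared error $n^{-1-2s/d}$ [3, 9, 10]. Mixed smoothness keeps the power of $n$ independent of $d$. The closest upper bound to ours is Krieg's [8], whose multilevel method we adapt in Lemma 5. To our knowledge, the best earlier lower bound for mixed smoothness was the order $n^{-2s-1}$ that holds for freely chosen points. The existence of asymptotic constants for i.i.d. sampling is conjectured in [9, Remark 6], and Theorem 3 is a result of that kind.

**Sharp Minimax Theory.** The filter and the main part of our least favorable prior are Pinsker's [11]. His theorem concerns observation noise. Here the unresolved part of the residual acts as the noise. The calibration $\sum_k\ell_k=n$ corresponds to a learning-curve approximation for Gaussian processes [14]. Dicker [4] obtained exact minimax risks through random matrix limits for Gaussian designs.

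**Higher-Order Corrections.** The form of $Q$ follows the higher-order influence functions of [12]. Computing moments by counting frequencies is standard for random Vandermonde matrices [13]. Lemma 1(a) is a version of the known Dirichlet kernel estimates for hyperbolic crosses [5].

## B PAPQ Estimator: Implementation and Analysis

In Appendices B and C, $d\ge2$ unless stated otherwise. Put
$$T=\exp(u^{0.8}),\qquad\Lambda=\Lambda(R),\qquad\Lambda^+=\Lambda(TR).$$
Partial summation in (1) gives $\sum_k\ell_k^q\sim|\Lambda|\int_0^1(1-x^s)^q\,dx$ for $q=1,2$. Hence
$$|\Lambda|\sim\frac{s+1}{s}n,\qquad|\Lambda^+|\sim T|\Lambda|,\qquad\gamma\to\frac{2s}{2s+1},\qquad v_n\sim\frac1{n(1-\gamma)((2\pi)^dR)^{2s}}.\tag{3}$$
We repeatedly use that, for each fixed $a>0$,
$$m^{am}T^a=(\log n)^{o(1)},\qquad u^a=o(T),\qquad\gamma^m=O(T^{-a}).$$

### B.1 Counting Frequencies

Let $\nu(k)$ count the pairs in $\Lambda^2$ with sum $k$, and set $B=\{k:\nu(k)>n/\sqrt{\log n}\}$. Let $Z_q(x)$ count the $q$-tuples in $\Lambda(x)^q$ with sum zero. The next lemma fails for $d=1$.

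**Lemma 1.**

*(a) For fixed $q\ge2$ and $x\ge2$, $Z_q(x)\lesssim|\Lambda(x)|^{q-1}(\log x)^{2-q}$.*

*(b) Uniformly in $k$ and the signs, $O(n^2/\log n)$ pairs $(k',k'')\in\Lambda^2$ satisfy $k\pm k'\pm k''\in\Lambda$.*

*(c) $0\in B$ and $|B|\lesssim n/\log n$.*

*(d) If $g$ has spectrum in $\Lambda^+$, then $\|g\|_4^4\lesssim n(\log n)^{-1/2}\|g\|_2^4$.*

*Proof.* Cover $\Lambda(x)$ by the boxes $\{k:|k_i|\le2^{j_i}\text{ for all }i\}$, where $j\in\mathbb N_0^d$ and $\sum_ij_i=b:=\lceil\log_2x\rceil+d$. Fix $q$ boxes $j^1,\dots,j^q$. In each coordinate of a zero-sum tuple, the entry with the widest range is determined by the others. The number of such tuples is therefore at most a constant times
$$2^{qb-\sum_i\max_aj_i^a}\le2^{(q-1)b-\max_a\|j^a-j^1\|_1/2}.$$
Summing over $j^2,\dots,j^q$ and then $j^1$ gives $Z_q(x)\lesssim x^{q-1}(\log x)^{d-1}$. Since $d\ge2$, (1) yields (a).

In particular $\sum_k\nu(k)^2=Z_4(R)\lesssim n^3/\log^2n$. Cauchy–Schwarz and the symmetry of $\Lambda$ give (b). Markov's inequality and $\nu(0)=|\Lambda|$ give (c).

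For (d), define $\nu^+$ from $\Lambda^+$ in the same way. Then $\|g\|_4^4=\sum_k|(g^2)[k]|^2$, and
$$|(g^2)[k]|^2\le\min\Big\{\|g\|_2^4,\ \nu^+(k)\sum_{k'}|g[k']|^2|g[k-k']|^2\Big\}.$$
By (a), only $O(T^3n/\log n)$ frequencies have $\nu^+(k)>n/\sqrt{\log n}$. Use the first bound for these and the second for the rest. ∎

Consider a connected multigraph, with loops allowed and an independent uniform point $X_v$ at each vertex. An edge $e=(v,v')$ carries a factor $e_{k_e}(X_v-X_{v'})$, and vertex $v$ carries a prescribed factor $e_{p_v}(X_v)$. The product has expectation one if the frequencies cancel at every vertex, and zero otherwise. In the first case call $(k_e)$ *balanced*. This requires $\sum_vp_v=0$.

**Lemma 2.** *For nonnegative weights $w_e$ and any spanning tree $\mathcal T$,*
$$\sum_{\text{balanced}}\prod_ew_e(k_e)\le\prod_{e\in\mathcal T}\sup_kw_e(k)\prod_{e\notin\mathcal T}\sum_kw_e(k).$$

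*Proof.* The frequencies off the tree determine those on it, by removing leaves one at a time. ∎

### B.2 Analyzing the Correction

For $1\le j\le m$, define
$$U_j(k)=\sum_{\text{paths with }k_j=k}\ell_{k_1}\cdots\ell_{k_{j-1}}\operatorname{Ave}_j\prod_{t=1}^je_{k_t-k_{t-1}}(X_{i_t}).$$
The product equals $e_k(X_{i_j})\prod_{t<j}e_{k_t}(X_{i_t}-X_{i_{t+1}})$, so it is a chain in the sense of Lemma 2. For real $g,h$, set
$$V(g,h)=\frac1{1-\gamma}\sum_k(1-\ell_k)^2g[k]\overline{h[k]},\qquad V(g)=V(g,g).$$

**Lemma 3.** *The $U_j(k)$ are centered and pairwise orthogonal. Uniformly in $j\le m$ and $k$,*
$$n\mathbb E|U_j(k)|^2\le(\log n)^{o(1)},\qquad n\mathbb E|U_j(k)|^2=\gamma^{j-1}+O((\log n)^{-1/3})\quad\text{if }k\notin B.\tag{4}$$
*For $g\in L^2$, $Q(g)$ is unbiased for $\int g$, and $n\operatorname{Var}Q(g)=\sum_kq_k|g[k]|^2$, where*
$$q_k\le(\log n)^{o(1)},\qquad q_k=\frac{(1-\ell_k)^2}{1-\gamma}+O(T^{-1})\quad\text{if }k\notin B.\tag{5}$$

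*Proof.* All increments of a path are nonzero, so each summand is centered. Two summands are orthogonal unless they use the same sample indices and assign the same increment to each. This forces equal lengths and endpoints. It also gives
$$\mathbb E|U_j(k)|^2=\frac1{(n)_j}\sum_\pi\sum_{\mathbf k}w(\mathbf k)w(\mathbf k^\pi).$$
Here $\mathbf k$ ranges over paths ending at $k$, $w(\mathbf k)=\prod_{1\le t<j}\ell_{k_t}$, and $\mathbf k^\pi$ has the increments permuted by $\pi$.

Each inner sum is at most $|\Lambda|^{j-1}$, which proves the first bound in (4). For $k\ne0$, the identity permutation contributes $(\gamma n)^{j-1}+O(j|\Lambda|^{j-2})$.

If $\pi$ is not the identity, some interior point of $\mathbf k^\pi$ is $\sum_{a\in S}(k_a-k_{a-1})$ for a nonempty proper $S\subset\{1,\dots,j\}$ that is not an initial segment. This point must lie in $\Lambda$. Its coefficient of $k_a$, for $1\le a<j$, is $1_S(a)-1_S(a+1)$. There are two cases.

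- At least two coefficients are nonzero. Then Lemma 1(b) saves a factor $O(1/\log n)$.
- Exactly one is nonzero. Then $S$ is a final segment and the point is $k-k_a$. For $k\notin B$ this saves a factor $O((\log n)^{-1/2})$.

Summing over at most $m!$ permutations proves (4).

In the definition of $Q(e_k)$, separate the paths with $k_j=k$ from the rest. This gives
$$Q(e_k)-1_{k=0}=(1-\ell_k)\sum_{j=1}^{m-1}(-1)^{j-1}U_j(k)+(-1)^{m-1}U_m(k).\tag{6}$$
Orthogonality now proves the remaining claims for trigonometric polynomials. They extend to $L^2$ because $Q$ has bounded weights for fixed $n$. ∎

**Lemma 4.** *Let $g=g_n$ be real and deterministic, with spectrum in $\Lambda^+\setminus B$.*

*(a) If $\|g\|_2\le u^{O(1)}$ and $V(g)\to\sigma^2$, then $\sqrt n\,Q(g)\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

*(b) For real $h\in L^2$,*
$$\mathbb E|\widehat V(g,h)-V(g,h)|\lesssim(\log n)^{-1/8}\|g\|_2\|h\|_2,\qquad\mathbb E|\widehat V(h,h)|\lesssim\|h\|_2^2.$$

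*Proof.* (a) Expand the $q$th moment using (6). Group the terms by the lengths of the $q$ chains and the pattern of coincidences among their sample indices. There are $(\log n)^{o(1)}$ groups. Each defines a multigraph, and its contribution factors over connected components up to a relative error $O(m^2/n)$.

Take a component with $b$ chains, $p$ vertices and $E$ edges. Its normalization is $n^{b/2+p-E-b}$. Let $g^\sharp=\sum_k|g[k]|e_k$. The $b$ endpoint frequencies must sum to zero, so Lemma 2 bounds the component's factor by
$$n^{b/2+p-E-b}|\Lambda|^{E-p+1}\int(g^\sharp)^b\le(\log n)^{o(1)}n^{1-b/2}\int(g^\sharp)^b.$$
This is zero for $b=1$, since $g[0]=0$. It is at most $(\log n)^{o(1)}$ for $b=2$. For $b\ge3$, use
$$\int|g^\sharp|^b\le\|g^\sharp\|_\infty^{b-3}\|g^\sharp\|_2\|g^\sharp\|_4^2,\qquad\|g^\sharp\|_\infty\le|\Lambda^+|^{1/2}\|g\|_2.$$
Lemma 1(d) then bounds the factor by $(\log n)^{-1/4+o(1)}$.

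Only pairings of the chains survive. By (5), each pair contributes $\sigma^2+o(1)$ in total. The moments therefore converge to those of $\mathcal N(0,\sigma^2)$.

(b) The statistic $\widehat V(g,h)$ has mean $V(g,h)$. Its Hoeffding decomposition consists of centered sample means of $gh$, $g(K*h)$ and $h(K*g)$, plus a degenerate term.

By [2], the centered mean of $n$ copies of $W$ has $L^{4/3}$ norm $O(n^{-1/4}\|W\|_{4/3})$. Hölder's inequality and Lemma 1(d) thus bound the three means as required. The degenerate term has second moment at most a constant times
$$n^{-2}\iint K(x-y)^2g(x)^2h(y)^2\le n^{-2}\|K\|_4^2\|g\|_4^2\|h\|_2^2\lesssim(\log n)^{-1/2}\|g\|_2^2\|h\|_2^2.$$

For the last claim, write
$$\operatorname{Ave}_2[K(X_i-X_j)h(X_i)h(X_j)]=\frac n{n-1}\Big(\sum_kK[k]\,|\operatorname{Ave}_1(he_{-k})|^2-\frac{K(0)}n\operatorname{Ave}_1h^2\Big).$$
Both terms in parentheses are nonnegative and have mean $O(\|h\|_2^2)$. ∎

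### B.3 Constructing the Pilot

Apply Hestenes reflection [6] in each coordinate, followed by a smooth cutoff. This extends $r$ linearly to a $2$-periodic function $\widetilde r$. The extension is bounded in $L^1$ and in the norms $\|\cdot\|_{s,p}$. Each Fourier coefficient of $\widetilde r$ therefore has the form $\int_{[0,1]^d}r\phi$ with $\|\phi\|_\infty\lesssim1$. The same holds for $\psi\widetilde r$ when $|\psi|\le1$.

Given an approximation $p$ and $n'$ fresh labels, estimate $\int r\phi$ by
$$\int p\phi+\frac1{n'}\sum_i\big((r-p)\phi\big)(X_i).\tag{7}$$
Given $p$, this is unbiased with variance $O(\|r-p\|_2^2/n')$.

**Lemma 5 (after [8]).** *For $d\ge1$, one can construct from $n'\ge2$ labels a function $p$, linear in the residuals, with*
$$\mathbb E\|r-p\|_2^2\lesssim(\log n')^{2s(d-1)}(n')^{-2s}\|r\|_{s,2}^2.$$
*For each fixed $r$, the left side is of smaller order than this rate.*

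*Proof.* Set $p_0=0$. Let $p_j$ be the Fourier sum of $\widetilde r$ over $\Lambda(2^j)$, with coefficients estimated by (7) from $p_{j-1}$ and $a|\Lambda(2^j)|$ fresh labels. Then
$$\mathbb E\|r-p_j\|_2^2\le c\,4^{-sj}\delta_j+(c/a)\,\mathbb E\|r-p_{j-1}\|_2^2,$$
where $\delta_j\le\|r\|_{s,2}^2$, and $\delta_j\to0$ for fixed $r$. Choose an integer $a\ge2c\,4^s$ and iterate. The first $j$ steps use $O(|\Lambda(2^j)|)$ labels, so (1) gives both claims. ∎

**Lemma 6.** *From $O(n/u)$ labels one can construct $\widehat r$ such that $r-\widehat r=g+z$, where $g$ is deterministic with spectrum in $\Lambda^+\setminus B$, and*
$$\|\partial g\|_2\le\|\partial r\|_2+o(1)\|r\|_{s,4},\qquad V(g)\le(1+o(1))nv_n\|\partial g\|_2^2,\qquad\|g\|_2\le u^{O(1)}R^{-s}\|r\|_{s,4},$$
$$\mathbb E\|z\|_2^2\lesssim\frac{R^{-2s}}u\|r\|_{s,4}^2,\qquad\mathbb E\|S_Bz\|_2^2\lesssim\frac{R^{-2s}}{\sqrt{\log n}}\|r\|_{s,4}^2.$$

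*Proof.* The construction is linear, so assume $\|r\|_{s,4}=1$.

**1. Definition.** Put $R_0=R/u^{2s+2}$ and
$$A=\Lambda(R_0)\cup B\cup\{k\in\Lambda^+:\min_i|k_i|\le T\}.$$
The third set has $O(T^2n/\log n)$ elements, so $|A|\lesssim n/u^{2s+2}$.

Let $w=u^{-8s(s+1)-2}$. Choose a smooth periodic $\psi$ with values in $[0,1]$, equal to one within distance $w$ of the hyperplanes $x_i\in\mathbb Z$ and zero beyond distance $2w$. Require $|D^\beta\psi|\lesssim w^{-|\beta|}$. Then $h_1=(1-\psi)r$ extends $1$-periodically, $h_2=\psi\widetilde r$ is $2$-periodic, and $r=h_1+h_2$ on the cube.

Build $p$ by Lemma 5 from $\lceil n/u\rceil$ labels. With as many further labels, use (7) to form two estimates:

- $\widehat S$, estimating the $1$-periodic projection $S_Ar$;
- $\widehat b$, estimating the $2$-periodic Fourier sum $b$ of $h_2$ over $A$.

Set $\widehat r=\widehat S+(I-S_A)\widehat b$ and $g=S_{\Lambda^+\setminus A}h_1$. Then
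$$z=(I-S_{A\cup\Lambda^+})h_1+(I-S_A)(h_2-\widehat b)+(S_Ar-\widehat S).$$

**2. Sampling error.** Each estimated coefficient has variance $O(u^{2s+1}R^{-2s}/n)$. Summing over $A$ gives $O(R^{-2s}/u)$. Only the last term of $z$ has frequencies in $B$, so Lemma 1(c) gives the bound on $S_Bz$.

**3. Approximation error.** The parts of $h_1,h_2$ outside $\Lambda^+$ have norm at most $u^{O(1)}(TR)^{-s}$.

By the Leibniz rule, $\partial h_1-(1-\psi)\partial r$ and $\partial h_2-\psi\,\partial\widetilde r$ are finite sums. Each summand has one further $L^2$ derivative in some coordinate, of norm at most $u^{O(1)}$. Its projection onto $\{\min_i|k_i|>T\}$ therefore has norm at most $u^{O(1)}/T$. This proves the bound on $\partial g$.

Hölder's inequality gives $\|\psi\,\partial\widetilde r\|_2\lesssim w^{1/4}$. Hence
$$\|h_2-b\|_2\lesssim R_0^{-s}\big(w^{1/4}+u^{O(1)}/T\big)+u^{O(1)}(TR)^{-s}\lesssim R^{-s}u^{-1/2},$$
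which completes the bound on $z$.

On the spectrum of $g$, all $k_i$ are nonzero and $\langle k\rangle>R_0$. This bounds $\|g\|_2$. Together with $1-\ell_k\le(\langle k\rangle/R)^s$ and (3), it also bounds $V(g)$. ∎

### B.4 Establishing Error and Coverage

*Proof of Theorem 1.* **1. Mean squared error.** Conditioning on the pilot and applying Lemma 3 proves unbiasedness. Lemma 6 gives
$$\widehat\mu-\mu=\Big(\bar f-\int f\Big)+Q(g)+\Big(Q(z)-\int z\Big).$$
The first term is independent of the others. By (5), the second has variance $V(g)/n+o(v_n)\|r\|_{s,4}^2$, and the third has second moment $O(v_n\|r\|_{s,4}^2/u)$. Minkowski's inequality and Lemma 6 give (2).

**2. The interval.** Take any sequence $r=r_n\in\mathcal F(L,M)$ and put
$$\omega^2=\operatorname{Var}f(X)/N+V(g)/n+v_n/\sqrt u.$$
Write $\widehat V(g+z,g+z)=\widehat V(g,g+2z)+\widehat V(z,z)$. Lemma 4(b) and the bound $|V(g,z)|\lesssim V(g)^{1/2}\|z\|_2$ give
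$$\frac1n\mathbb E|\widehat V(g+z,g+z)-V(g)|\lesssim\frac{v_n}u+\Big(\frac{V(g)}n\cdot\frac{v_n}u\Big)^{1/2}=o\Big(\frac{V(g)}n+\frac{v_n}{\sqrt u}\Big).$$
This proves the length bound and shows $\widehat\sigma/\omega\xrightarrow{p}1$.

The third error term is $o_p(\omega)$. Apply the ordinary central limit theorem to the first term, and Lemma 4(a) to $g/(\sqrt n\,\omega)$. Every subsequence then has a further subsequence along which $(\widehat\mu-\mu)/\omega$ tends to a centered normal law with variance at most one. Since $r_n$ was arbitrary, uniform coverage follows. ∎

## C Establishing the Lower Bound

We construct a function that vanishes at every labeled point, has integral close to one, and has small norm under a Gaussian prior. The labels are exact, so the function must vanish exactly. Define
$$\|h\|_*^2=\sum_k(1+\langle k\rangle/R)^{4s}|h[k]|^2,$$
and let $|\cdot|$ denote the Euclidean norm on $\mathbb R^n$.

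### C.1 Constructing a Vanishing Function

**Lemma 7.** *With probability tending to one, for every $\zeta\in\mathbb R^n$ there is a smooth periodic $h$ with $h(X_i)=\zeta_i$ for all $i$ and $\|h\|_*^2\le(\log n)^{O(1)}|\zeta|^2/n$.*

*Proof.* Let $b=\lceil\log_2(n\log^2n)\rceil$. For $0\le j\le b$, consider the box on the torus
$$I_j=\{|x_1|\le2^{-j-1},\ |x_2|\le2^{j-b-1}\},$$
which has volume $2^{-b}$. The indices of the boxes containing a given point form an interval. Any $a$ consecutive boxes intersect in volume $2^{-b-a+1}$.

Suppose every box $X_i+I_j$ contains another sample point. Working from left to right, we can split $\{0,\dots,b\}$ into $t$ intervals, each covered by a different sample point. With $y=n2^{1-b}\le2/\log^2n$, the probability that this happens for some $i$ is at most
$$n\sum_{t=1}^{b+1}\binom b{t-1}n^t2^{-bt-(b+1-t)}=\tfrac14y^2(1+y)^b\to0.$$
So with probability tending to one, every $i$ has a box $X_i+I_{j(i)}$ containing no other sample point.

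Next tile the torus by translates of each $I_j$. The probability that some tile holds at least $\log n$ points is at most $(b+1)2^b(n2^{-b})^{\log n}\to0$. Outside this event, the selected boxes overlap at most $O(\log^2n)$ times.

Place in the $i$th box a rescaled smooth bump with value $\zeta_i$ at $X_i$, and let $h$ be the sum of the bumps. Then $\|h\|_2^2\lesssim2^{-b}|\zeta|^2\log^2n$. For $\beta\in\{0,2s\}^d$, the same bound holds for $\|D^\beta h\|_2^2$ with an extra factor $2^{4sb}$. Since $2^b/R=(\log n)^{O(1)}$, the claim follows. ∎

**Lemma 8.** *There is a real function $F=1+F_1+F_2$, depending only on the labeled features, that vanishes at all of them with probability tending to one. Here $\|F_2\|_*=o_p(1)$, $F_1[0]=o_p(1)$, the spectrum of $F_1$ lies in $\{\ell_k>0\}$, and*
$$\mathbb E\,\Xi^2=1+o(1),\qquad\text{where }\ \Xi^2=\sum_{\ell_k>0}\frac{1-\ell_k}{\ell_k}|F_1[k]|^2.$$

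*Proof.* **1. The main term.** Put $G_0=1$,
$$G_j=\sum_k\ell_kU_j(k)e_{-k},\qquad F_1=\sum_{j=1}^m(-1)^jG_j.$$
By (4) and Lemma 1(c),
$$\mathbb E\,\Xi^2=\frac{\sum_k\ell_k(1-\ell_k)}{n(1-\gamma)}+o(1)=1+o(1),\qquad\mathbb E|F_1[0]|^2\le\frac{(\log n)^{o(1)}}n.$$

**2. Approximate vanishing.** Let $\rho_i=1+F_1(X_i)$. Let $G_j'$ be $G_j$ computed without $X_1$, using the same filter. Split $G_j(X_1)$ according to where the index $1$ occurs in $(i_1,\dots,i_j)$.

Tuples without the index $1$ contribute $(1-j/n)G_j'(X_1)$.

For tuples with $i_j=1$, the frequency $k_j$ cancels from the characters. Summing over it gives the factor
$$n^{-1}\sum_{k_j\ne k_{j-1}}\ell_{k_j}=1-\ell_{k_{j-1}}/n.$$
These tuples contribute $G_{j-1}'(X_1)$, up to an $L^2$ error of at most $(\log n)^{o(1)}/n$.

For tuples with $i_t=1$ and $t<j$, expand the second moment over two paths $\mathbf k,\mathbf k'$. Their increments at positions other than $t$ must agree up to a permutation. Given that permutation, $\mathbf k$ and $k_t'$ determine $\mathbf k'$. Moreover $k_{t+1}'=k_t'+k_a-k_{a-1}\in\Lambda$ for some $a\ge1$ fixed by the permutation. Lemma 1(b), applied to $(k_t',k_a)$, bounds the second moment by a constant times
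$$j!\,\frac{(n-1)_{j-1}}{(n)_j^2}\cdot\frac{|\Lambda|^{j+1}}{\log n}\le(\log n)^{-1+o(1)}.$$

The first two kinds of contribution telescope in the alternating sum, leaving $(-1)^mG_m'(X_1)$. The bounds (4) also hold with $n-1$ points. Thus, for each fixed $a$,
$$\mathbb E|\rho|^2/n\lesssim\gamma^m+(\log n)^{-1/3}=O(T^{-a}).\tag{8}$$
This is not yet small enough for Lemma 7, so we make an intermediate correction.

**3. Correcting the well-conditioned directions.** Let
$$D=|\Lambda^+|^{-1}\sum_{k\in\Lambda^+}e_k,\qquad\Gamma_{ij}=D(X_i-X_j),\qquad H=\Gamma-I.$$
Write $\rho=\rho'+\rho''$, where $\rho'$ is the projection onto the eigenspaces of $\Gamma$ with eigenvalue at least $1/2$. Solve $\Gamma c=\rho'$ in that subspace, and put $h'=\sum_ic_iD(\cdot-X_i)$. Then $h'(X_i)=\rho_i'$ and
$$\|h'\|_*^2\le(1+T)^{4s}\frac{c^\top\Gamma c}{|\Lambda^+|}\le2(1+T)^{4s}\frac{|\rho|^2}{|\Lambda^+|}=o_p(1)$$
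by (8). The remainder satisfies $|\rho''|^2\le4^m\rho^\top H^{2m}\rho$.

**4. Correcting the remaining directions.** Expand $n^{-1}\mathbb E\,\rho^\top H^{2m}\rho$. Each term is a walk of $2m$ $H$-edges, with a chain of at most $m$ filter edges attached at either end. Group the terms by chain lengths and coincidences among indices. This gives $(\log n)^{o(1)}$ connected multigraphs. Since $H$ has zero diagonal, no $H$-edge is a loop.

A filter edge has weight at most $2/n$ on $\Lambda$, because $1/(n)_j\le(2/n)^j$. An $H$-edge has weight $1/|\Lambda^+|$ on $\Lambda^+$. These weights are nonnegative, so for an upper bound we may drop the conditions $k_t\ne k_{t-1}$.

A graph with $p$ vertices comes with a factor at most $n^{p-1}$. We distribute this over the edges of a spanning tree. In Lemma 2, each filter edge then contributes $O(1)$. An $H$-edge contributes at most $1/T$ on the tree and $1$ off it. There are two cases.

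- The walk visits more than $\lceil u^{0.3}\rceil$ vertices. Choose a tree containing at least $u^{0.3}$ of its edges. This gains $T^{-u^{0.3}}=\exp(-u^{1.1})$.
- The walk visits at most that many vertices. For any fixed even $q$ and large $n$, some pair of distinct vertices is joined by at least $q$ $H$-edges. Merge $q$ of them into one edge with the convolved weight. Its supremum is $Z_q(TR)/|\Lambda^+|^q$, because $D^q\ge0$. Placing it on the tree gains $O((\log n)^{2-q})$, by Lemma 1(a).

Consequently $\mathbb E|\rho''|^2/n=O((\log n)^{-a})$ for every fixed $a$. Lemma 7 now gives $h''$ with $h''(X_i)=\rho_i''$ and $\|h''\|_*=o_p(1)$. Take $F_2=-h'-h''$. ∎

### C.2 Bounding the Posterior Variance

*Proof of Theorem 2.* **1. The prior.** Fix a small $\varepsilon>0$ and let $\kappa=(1-c_0\varepsilon)L^2v_n$, with $c_0=c_0(s,d)$ chosen below. Let $r$ be the centered real stationary Gaussian field on the torus with
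$$\mathbb E|r[k]|^2=\tau_k=\kappa\Big(\frac{\ell_k}{1-\ell_k}+\varepsilon(1+\langle k\rangle/R)^{-4s}\Big).$$
Put $a_k=((2\pi)^d\langle k\rangle)^s$. Since $|\Lambda(2^jR)|\lesssim2^j(1+j)^{d-1}n$, we have $\sum_k(1+\langle k\rangle/R)^{-2s}\lesssim n$. By (3),
$$\sum_ka_k^2\tau_k=\kappa((2\pi)^dR)^{2s}\,n\,(1-\gamma+O(\varepsilon))\le(1-\varepsilon)L^2$$
for a suitable $c_0$ and large $n$. Also $\max_ka_k^2\tau_k\lesssim L^2/n$.

It follows that $\mathbb E\|\partial r\|_2\le\sqrt{1-\varepsilon}\,L$ and $\mathbb E\|D^\beta r\|_4\le3^{1/4}L$ for all $\beta\in\{0,\dots,s\}^d$. By the Hausdorff–Young and Hölder inequalities, these norms are Lipschitz functions of the underlying standard Gaussian coordinates, with constant
$$O\Big(\big(\textstyle\sum_ka_k^4\tau_k^2\big)^{1/4}\Big)=O(Ln^{-1/4}).$$
The Gaussian Poincaré inequality gives $\Pr(r\in\mathcal F)\to1$.

**2. The posterior.** The unlabeled sample carries no information about $r$. Given all the data, $\mu$ is Gaussian with variance
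$$\varsigma^2=\inf_{w\in\mathbb R^n}\sum_k\tau_k\Big|1_{k=0}-\sum_iw_ie_k(X_i)\Big|^2.$$
Let $F$ be given by Lemma 8. When $F$ vanishes on the sample, $F[0]=\sum_kF[k]\big(1_{k=0}-\sum_iw_ie_k(X_i)\big)$ for every $w$. Cauchy–Schwarz and the triangle inequality give
$$\frac{\sqrt\kappa\,|F[0]|}{\varsigma}\le\Big(\kappa\sum_k\frac{|F[k]|^2}{\tau_k}\Big)^{1/2}\le\sqrt{\kappa/\tau_0}+\Xi+\varepsilon^{-1/2}\|F_2\|_*.$$
Since $\ell_0\to1$ and $F[0]=1+o_p(1)$, we obtain $\sqrt\kappa/\varsigma\le\Xi+o_p(1)$.

**3. Conclusion.** Suppose that, along a subsequence, $\sup_{\mathcal F}\mathbb E|\widetilde C|^2\le4t^2\kappa$. The coverage of $\widetilde C$ under the prior is at most
$$\mathbb E\,\Psi\Big(\frac{|\widetilde C|}{2\varsigma}\Big)\le\mathbb E\,\Psi\Big(\frac{1_{r\in\mathcal F}\,|\widetilde C|\,\Xi}{2\sqrt\kappa}\Big)+o(1)\le\Psi(t)+o(1).$$
The last step uses concavity of $\Psi$, Cauchy–Schwarz and $\mathbb E\,\Xi^2\to1$. The same bound holds under the prior conditioned on $\mathcal F$. Uniform coverage therefore forces $t\ge z_{1-\alpha/2}$.

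Taking $\widetilde C=[\widetilde\mu-t\sqrt\kappa,\widetilde\mu+t\sqrt\kappa]$ gives the tail bound under the conditioned prior. Integrating it against $2t\,dt$ and applying Fatou's lemma gives the mean squared error bound. Finally, let $\varepsilon\to0$. ∎

## D One Feature: Implementation and Analysis

*Proof of Theorem 3.* **1. An estimator of the optimal order.** Apply Lemma 5 to half of the labels, and (7) with $\phi=1$ to the other half. This gives an unbiased linear estimator $Q_0(r)$ of $\int r$ with variance $O(n^{-2s-1}\|r\|_{s,2}^2)$. For fixed $r$, the variance is $o(n^{-2s-1})$. The interval with center $\bar f+Q_0(r)$ and half-width $z_{1-\alpha/2}\widehat\sigma_f/\sqrt N+n^{-s-1/2}$ therefore proves (c).

**2. The constant and the lower bound.** Let $b_n$ be the supremum of the Bayes risk for $\int r$ from $n$ labels, over finite-dimensional centered Gaussian priors on $C_c^\infty(0,1)$ with $\mathbb E\|\partial r\|_2^2=1$. Step 1 gives $b_n\lesssim n^{-2s-1}$. A prior on $n+1$ disjoint positive bumps shows that $b_n>0$.

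Fix $\varepsilon>0$, a large $n_0$, and a prior with Bayes risk at least $(1-\varepsilon)b_{n_0}$. Divide $[0,1]$ into $J=\lceil(1+\varepsilon)n/n_0\rceil$ equal intervals. On the $j$th, place $(1-\varepsilon)LJ^{-s}r_j(Jx-j)$, where $r_0,\dots,r_{J-1}$ are independent draws from that prior. By the law of large numbers, the resulting function lies in $\mathcal F(L,M)$ with probability tending to one, for a large fixed $M$.

The posterior of $\mu$ is Gaussian with variance $(1-\varepsilon)^2L^2J^{-2s-2}\sum_jW_j$, where the local posterior variances $W_j$ are bounded. Moving one sample point changes at most two of them. By the Efron–Stein inequality, $J^{-1}\sum_jW_j=\mathbb EW_0+o_p(1)$. For large $n_0$, an interval holds at most $n_0$ points with probability at least $1-\varepsilon$, so $\mathbb EW_0\ge(1-\varepsilon)^2b_{n_0}$.

Hence, with probability tending to one, the posterior variance is at least
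$$(1-O(\varepsilon))\,L^2\,n_0^{2s+1}b_{n_0}\,n^{-2s-1}.$$
After normalization, this product prior is admissible in the definition of $b_n$. It follows that $c_s=\lim_nn^{2s+1}b_n$ exists and is positive. The tail integration used for Theorem 2 gives (b).

**3. An optimal rule under zero boundary conditions.** Take a sequence $r_a\in C_c^\infty(0,1)$ that is dense in the unit sphere of $H_0^s(0,1)$, normed by $\|\partial r\|_2$. Consider linear rules $\sum_iw_i(X_1,\dots,X_n)r(X_i)$.

For a finitely supported probability vector $\pi$, the least $\pi$-average risk of such rules is the Bayes risk of the prior $\sum_a\sqrt{\pi_a}\,\xi_ar_a$, with $\xi_a$ independent standard normals. It is at most $b_n$. By convex separation in $\mathbb R^q$, some rule has risk at most $b_n+1/q$ at each of $r_1,\dots,r_q$.

Weak compactness, Mazur's lemma and a diagonal argument give convex combinations of tails of this sequence of rules whose errors converge almost surely at every $r_a$. Almost surely, the vectors $(r_a(X_i))_{i\le n}$ span $\mathbb R^n$, so the weights converge too. Fatou's lemma and density show that the limiting rule $Q_1$ satisfies
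$$\mathbb E\Big(Q_1(r)-\int r\Big)^2\le b_n\|\partial r\|_2^2\qquad\text{for all }r\in H_0^s.$$

**4. Removing the boundary conditions.** Let $P$ be the Hermite polynomial of degree less than $2s$ with $r-P\in H_0^s$. Integration by parts shows that $\partial(r-P)$ is orthogonal to $\partial P$. Hence $\|\partial(r-P)\|_2\le\|\partial r\|_2$.

Let $\phi$ be a smooth probability density rescaled to have support in $(0,n^{-1/2})$. For $j<s$,
$$r^{(j)}(0)=(-1)^j\int r\phi^{(j)}+O(n^{-1/4})\|r\|_{s,2},$$
and a similar formula holds at $1$. Substitute for $r$ the fit from Lemma 5 on $\lceil n/u\rceil$ reserved labels. This gives a polynomial $\widehat P$ with $\mathbb E\|\widehat P-P\|_{s,2}^2\lesssim n^{-1/2}\|r\|_{s,2}^2$.

Take $\psi$ and $w$ as in Lemma 6. Poincaré's inequality on the two boundary layers, followed by Hölder's inequality, gives $\|\psi(r-P)\|_{s,2}\lesssim w^{1/4}\|r\|_{s,4}$. Now use the estimator
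$$\bar f+\int\widehat P+Q_1\big((1-\psi)(r-\widehat P)\big)+Q_0\big(\psi(r-\widehat P)\big).$$
In root mean square, the argument of $Q_1$ has $H_0^s$ norm at most $\|\partial r\|_2+o(1)\|r\|_{s,4}$. The argument of $Q_0$ has $\|\cdot\|_{s,2}$ norm $o(1)\|r\|_{s,4}$. Steps 1 and 3 and Minkowski's inequality give (2), proving (a). ∎
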